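# GENERALIZED QUANTILE PROCESSES BEYOND DONSKER CLASSES

Claude

*Autonomous unpublished manuscript*

Einmahl and Mason (1992) proved a functional central limit theorem for the generalized quantile process over a Donsker class of sets. We show that, after a nonrandom recentering, their limit persists on compact intervals of levels for Glivenko–Cantelli classes that are closed under dilations. The size functional must be homogeneous and the density mildly smooth. The optimal sets must be nondegenerate, be unique up to symmetry and form a Donsker class by themselves. Uniform convergence is obtained under an additional logarithmic rate condition, whose order is best possible. The theorem covers minimum volume convex sets in every dimension, for continuous log-concave densities without a flat top. For suitably measurable Donsker classes with a finite quantile function, we prove convergence at almost every level with no further assumption, and we find necessary and sufficient conditions for local $L^p$ and locally uniform convergence.

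*AMS subject classifications.* 60F05, 60F17, 62G30.

*Key words and phrases.* Generalized quantile process, minimum volume set, Glivenko–Cantelli class, concentration inequality.

## 1. Introduction and main results.

Generalized quantiles describe a multivariate sample through the size of the smallest set, in a given class, that captures a given fraction of it. The basic limit theorem is Theorem 1.1 of Einmahl and Mason (1992), cited below as EM. It rests on eight conditions $(C_1)$–$(C_8)$, the central one being that the class is Donsker. This excludes a class as natural as the convex sets once the dimension exceeds two. We show here that the Donsker property can be traded for scale invariance. We also determine exactly how much of the remaining conditions is needed when the class is Donsker.

Let $X_1,X_2,\dots$ be independent with law $P$ on $\mathbb R^d$. Write $P_n$ for the empirical measure, $\alpha_n=n^{1/2}(P_n-P)$, $B_P$ for the $P$-Brownian bridge and $d_0(A,C)=P(A\triangle C)$. Given a class $\mathbb A$ of Borel sets and a function $\lambda:\mathbb A\to\mathbb R$, put for $0<t<1$
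$$U(t)=\inf\{\lambda(A):A\in\mathbb A,\ P(A)\ge t\},\qquad U_n(t)=\inf\{\lambda(A):A\in\mathbb A,\ P_n(A)\ge t\}.$$
The following measurability condition, a consequence of $(C_1)$ and $(C_2)$ of EM, is in force throughout.

(M) There is a countable $\mathbb D\subset\mathbb A$ such that each $A\in\mathbb A$ is the pointwise limit of sets $D_k\in\mathbb D$ with $\lambda(D_k)\to\lambda(A)$.

Any remaining nonmeasurable quantities are handled by outer probability, as in van der Vaart and Wellner (1996).

Call a sequence $A_k\in\mathbb A$ *$t$-optimal* if $\liminf P(A_k)\ge t$ and $\limsup\lambda(A_k)\le U(t)$. Let $\mathbb K_t$ be the family of all $d_0$-limits of $t$-optimal sequences, with sets at distance zero identified. Its members are the *optimal sets*. They will always lie in the closure of a Donsker class, to which $B_P$ extends continuously, so we can define
$$B(t)=\sup_{C\in\mathbb K_t}B_P(C).\tag{1.1}$$

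For our first theorem, fix an open interval $J\subset(0,1)$ on which $0<U<\infty$. We need four conditions.

$(D_1)$ $\lambda\ge0$, and for some $\gamma>0$ we have $e^sA\in\mathbb A$ and $\lambda(e^sA)=e^{\gamma s}\lambda(A)$ for all $A\in\mathbb A$, $s\in\mathbb R$.

Volume and diameter are homogeneous in this sense.

$(D_2)$ $P$ has a density $f$, and the densities $f_s(y)=e^{ds}f(e^sy)$ satisfy $\|f_s-f-s\dot f\|_1=o(s)$ as $s\to0$, for some integrable $\dot f$.

Set $\nu(A)=\int_A\dot f$. This is the derivative of $P(e^sA)$ at $s=0$.

$(D_3)$ With $\Delta_n=\sup_{A\in\mathbb A}|P_n(A)-P(A)|$, we have $r_n:=E\Delta_n\to0$.

This is the Glivenko–Cantelli property. Next, let $\Gamma$ be a group, possibly trivial, of invertible linear maps that preserve $P$, $\mathbb A$ and $\lambda$. Write $\Gamma C=\{\sigma C:\sigma\in\Gamma\}$.

$(D_4)$ For each $t\in J$ there is a Borel set $C_t$ with $\nu(C_t)>0$ such that $d_0(A_k,\Gamma C_t)\to0$ for every $t$-optimal sequence. For each $[a,b]\subset J$, the class $\bigcup_{a\le t\le b}\Gamma C_t$ is $P$-Donsker.

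Under $(D_4)$, $\mathbb K_t$ is the closure of $\Gamma C_t$. The Donsker requirement concerns the optimal sets only. It is automatic when $\Gamma$ is trivial and the $C_t$ are level sets of a function.

Given $[a,b]\subset J$, we measure the stability of the optimal sets by
$$\omega(\delta)=\sup\{d_0(A,\Gamma C_t):\ a\le t\le b,\ A\in\mathbb A,\ P(A)\ge t-\delta,\ \lambda(A)\le U(t+\delta)\}$$
for small $\delta$, and put
$$\delta_n=4(r_n+n^{-1/4}),\qquad \eta_n=\delta_n+\omega(\delta_n).$$
We shall see that the four conditions imply $\eta_n\to0$. Finally, let
$$g(t)=\frac{\nu(C_t)}{\gamma U(t)},\qquad B_n(t)=\sup_{\sigma\in\Gamma}\alpha_n(\sigma C_t),$$
and for a nonrandom function $M_n$ define the *recentered generalized quantile process*
$$\beta_n^*(t)=g(t)\,n^{1/2}\big(U_n(t)-M_n(t)\big).\tag{1.2}$$
The process $\beta_n$ of EM corresponds to $M_n=U$.

**THEOREM 1.1.** *Assume $(D_1)$–$(D_4)$ and let $[a,b]\subset J$. Then $U$ is continuously differentiable on $J$ with $U'=1/g$, the process $B$ is continuous on $[a,b]$, and there are nonrandom functions $M_n$, converging to $U$ uniformly on $[a,b]$, with the following properties.*

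(a) *For every $\varepsilon>0$,*
$$\sup_{a\le t\le b}\mathbb P\big(|\beta_n^*(t)+B_n(t)|>\varepsilon\big)\to0.$$
*In particular, the finite-dimensional distributions of $\beta_n^*$ converge to those of $-B$.*

(b) *If in addition*
$$\eta_n\log n\to0,\tag{1.3}$$
*then*
$$\sup_{a\le t\le b}|\beta_n^*(t)+B_n(t)|\to_{\mathbb P}0,\tag{1.4}$$
*and $\beta_n^*$ converges weakly to $-B$ in $\ell^\infty[a,b]$.*

*When $\Gamma$ is trivial, $M_n(t)$ may be taken to be any median of $U_n(t)$.*

For minimum volume sets under the usual margin condition, (1.3) holds as soon as $r_n=o((\log n)^{-2})$; see Proposition 2.1. A Donsker class has $r_n=O(n^{-1/2})$. Example 1 shows that the recentering cannot be avoided. The next theorem shows that $o(1)$ cannot be replaced by $O(1)$ in (1.3), and that $(D_1)$ cannot be dropped.

**THEOREM 1.2.** *Let $P$ be the standard normal law on $\mathbb R^2$, let $\lambda$ be area and let $[a,b]=[1/2,3/4]$.*

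(a) *There is a class satisfying $(D_1)$–$(D_4)$, with $r_n=O((\log n)^{-2})$ and $\eta_n\log n=O(1)$, such that for no nonrandom $M_n$ does $\beta_n^*$ converge weakly in $\ell^\infty[a,b]$ to a continuous process.*

(b) *There is a class satisfying $(D_2)$–$(D_4)$ and (1.3), with $r_n=O(n^{-1/12})$, such that for no constants $M_n$ does $n^{1/2}(U_n(1/2)-M_n)$ have a continuous limit distribution.*

Now suppose that $\mathbb A$ is $P$-Donsker, and discard $(D_1)$–$(D_4)$. As in EM, we may use versions of the processes for which
$$\sup_{A\in\mathbb A}|\alpha_n(A)-B_P(A)|\to0\quad\text{a.s.}\tag{1.5}$$
The closure of $\mathbb A$ is $d_0$-compact, so each $\mathbb K_t$ is compact, and it is nonempty when $U(t)$ is finite. Put $Q_n=n^{1/2}(U_n-U)$, with $Q_n(t)=0$ if $U_n(t)$ is infinite.

**THEOREM 1.3.** *Let $\mathbb A$ be $P$-Donsker and let $U$ be finite on $(0,1)$.*

(a) *There is a nonrandom set $G\subset(0,1)$ of Lebesgue measure one such that, almost surely on the space of (1.5),*
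$$Q_n(t)\to-U'(t)B(t)\quad\text{for all }t\in G.\tag{1.6}$$

(b) *Let $1\le p<\infty$. Then $Q_n$ converges in distribution in $L^p[a,b]$ for all $0<a<b<1$ if and only if $U$ is locally absolutely continuous and $U'$ is locally in $L^p$. In that case the convergence in (1.6) holds almost surely in each $L^p[a,b]$.*

(c) *$Q_n$ converges weakly to a tight limit in $\ell^\infty[a,b]$ for all $0<a<b<1$ if and only if $U$ is continuously differentiable and $t\mapsto\mathbb K_t$ is continuous in the Hausdorff metric at every $t$ with $U'(t)>0$. In that case, on the space of (1.5),*
$$\sup_{a\le t\le b}|Q_n(t)+U'(t)B(t)|\to0\quad\text{a.s.}$$

REMARK 1.1. Theorem 1.1 of EM is contained in the sufficiency half of (c). Their $(C_7)$ makes $U$ continuously differentiable, given the positivity of $g$ that their conclusion tacitly requires. Let $T_t=\{A\in\mathbb A:P(A)=t,\ \lambda(A)=U(t)\}$. As $U$ is continuous and strictly increasing, a $t$-optimal sequence has $P(A_k)\to t$ and $\lambda(A_k)\to U(t)$. Condition $(C_8)$, used at levels slightly above $t$, and then $(C_6)$ give $d_0(A_k,T_t)\to0$. Hence $\mathbb K_t$ is the closure of $T_t$ and (1.1) is their limit process. Continuity of $\mathbb K_t$ follows from $(C_6)$.

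*Discussion.* The closest later work is Polonik (1997), who obtained Bahadur–Kiefer approximations for generalized quantile processes, and rates for minimum volume sets under entropy conditions. Berthet and Einmahl (2020) found the limit law of the minimum volume set itself under Donsker-type assumptions; their examples include the planar convex sets. For applications see Beirlant, Mason and Vynckier (1999) and Di Bucchianico, Einmahl and Mushkudiani (2001). We know of no earlier limit law for $U_n$ over the convex sets in dimension three or more.

Two ideas in the proof of Theorem 1.1 are borrowed. The first is to center an empirical optimal value at its mean and to show that what remains after subtracting a linear term is concentrated. This is how del Barrio and Loubes (2019) treated transportation costs. It does not suffice for quantiles, as Theorem 1.2(b) shows. One must also know the slope of the mean curve on the scale $n^{-1/2}$, which may be far smaller than the bias. For this we differentiate along dilations and express the derivative through pivotal points, in the manner of the Margulis–Russo formula [see Last and Zuyev (2019)].

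As for Theorem 1.3, suprema over optimizers such as (1.1) are familiar as directional derivatives of optimal values; see Shapiro (1991) and Cárcamo, Cuevas and Rodríguez (2020). Firpo, Galvao and Parker (2021) observed that such derivatives need not be uniform in a parameter, and treated $L^p$ functionals. For ordinary quantiles, Zwingmann and Holzmann (2020) allow discontinuous densities. Beare and Kaji (2025) characterize convergence in $L^1(0,1)$ by local absolute continuity and a tail condition, and part (b) is a local analogue of their theorem for general classes.

All our results concern levels away from $0$ and $1$, so we do not extend Theorem 1.2 of EM. We also leave open the convex sets under the uniform law on a cube of dimension $d\ge3$, where $(D_2)$ and $(D_4)$ fail.

## 2. Examples.

From here on $K$ and $c$ denote positive constants that may change from line to line. The examples rely on the following proposition, whose margin condition and excess mass argument go back to Polonik (1995).

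**PROPOSITION 2.1.** *Let $\lambda$ be Lebesgue measure, $\gamma=d$, and assume $(D_2)$. Suppose that for each $t\in J$ there is a $\rho(t)>0$ such that $C_t=\{f\ge\rho(t)\}$ belongs to $\mathbb A$ and has probability $t$. Suppose also that, locally uniformly in $t\in J$,*
$$P\{|f-\rho(t)|\le w\}=O(w)\quad\text{as }w\downarrow0.\tag{2.1}$$
*Then $(D_4)$ holds with $\Gamma$ trivial, $g=\rho$, $\omega(\delta)=O(\delta^{1/2})$, and $B$ is a standard Brownian bridge restricted to $J$.*

PROOF. For a Borel set $A$ of finite volume,
$$\mathcal E_t(A):=t-P(A)-\rho(t)\{\lambda(C_t)-\lambda(A)\}=\int_{A\triangle C_t}|f-\rho(t)|\ge0.$$
Hence $U(t)=\lambda(C_t)$. Where $|f-\rho(t)|>w$ we have $f\le(1+\rho(t)/w)|f-\rho(t)|$. So (2.1) gives $d_0(A,C_t)\le Kw+(1+\rho(t)/w)\mathcal E_t(A)$, and therefore
$$d_0(A,C_t)\le K\mathcal E_t(A)^{1/2},$$
locally uniformly in $t$. Along a $t$-optimal sequence $\mathcal E_t\to0$, so the sequence converges to $C_t$. The sets in the definition of $\omega(\delta)$ satisfy $\mathcal E_{t+\delta}(A)\le2\delta$, and $d_0(C_t,C_{t+\delta})=\delta$. Thus $\omega(\delta)=O(\delta^{1/2})$.

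The function $s\mapsto\mathcal E_t(e^sC_t)$ is minimal at $0$, which gives $\nu(C_t)=d\rho(t)U(t)>0$. Finally, $\alpha_n(C_t)$ is a univariate empirical process of the variables $f(X_i)$, with covariance $s\wedge t-st$. □

EXAMPLE 1 (Convex sets in any dimension). Let $\mathbb A$ be the compact convex sets and $\lambda$ the volume. Let $f$ be a log-concave density, continuous on $\mathbb R^d$, that attains its maximum only on a null set. Take $J=(0,1)$.

Condition $(D_1)$ is clear, and (M) follows by outer approximation with rational polytopes. In the coordinates $(\log|y|,\,y/|y|)$ dilations become translations. So $(D_2)$ holds whenever $f$ is absolutely continuous along rays and $\int|y|\,|\partial_rf(y)|\,dy<\infty$, where $\partial_r$ is the radial derivative. This is the case here. Indeed, $f(y)\le Ke^{-c|y|}$, and along each ray $f$ is continuous, unimodal and locally Lipschitz where it is positive.

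By the Brunn–Minkowski inequality, $z\mapsto\lambda\{f\ge e^{-z}\}^{1/d}$ is concave, hence locally Lipschitz, for $z>-\log\max f$. This yields the existence of $\rho(t)$ and (2.1).

To bound $r_n$, divide $[-R,R]^d$ into cubes of side $h$. The boundary of a convex set meets $O((R/h)^{d-1})$ of them. Comparing the set with unions of cubes and using the Cauchy–Schwarz inequality, we get
$$r_n\le K\big\{R^{d-1}h+(R/h)^{d/2}n^{-1/2}+e^{-cR}\big\}.$$
With $R=(\log n)^2$ and $h\asymp n^{-1/(d+2)}$ this is $O(n^{-1/(d+3)})$, so (1.3) holds. We conclude that, *for every $d$ and all $0<a<b<1$, the process*
$$\rho(t)\,n^{1/2}\big(U_n(t)-\operatorname{med}U_n(t)\big),\qquad a\le t\le b,$$
*converges weakly to a standard Brownian bridge.* Within an affine family, such as the normal laws, the ratio $\operatorname{med}U_n(t)/U(t)$ is free of the parameters and can be simulated.

For $d\ge3$ the median cannot in general be replaced by $U$. Let $P$ be standard normal and $a<1/2<b$. The ball $C_{1/2}$ has $k\asymp n^{(d-1)/(d+1)}$ disjoint caps of volume $1/n$, each cut off by an open half-space. The events that these caps contain no observation are negatively correlated and have probability at least $c$. Removing the empty caps leaves a compact convex set. Hence, with $\tau=P_n(C_{1/2})$ and with probability tending to one,
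$$U_n(\tau)\le U(1/2)-cn^{-2/(d+1)}.$$
On the other hand, (1.4) gives $U_n(\tau)-M_n(\tau)=U(1/2)-U(\tau)+o_{\mathbb P}(n^{-1/2})$. Thus $\sup_{[a,b]}(U-M_n)\ge cn^{-2/(d+1)}\ge cn^{-1/2}$ for large $n$, and $\beta_n$ does not converge weakly to $-B$.

EXAMPLE 2 (A non-Gaussian limit). Keep $\mathbb A$ and $\lambda$. Let $f(y)=\{f_0(y-z)+f_0(y+z)\}/2$, where the density $f_0$ is proportional to $(1-|y|^2)_+$. Take $J=(1/4,1/2)$ and $\Gamma=\{\pm I\}$. Condition $(D_2)$ and the bound on $r_n$ hold as before.

A convex set of probability at least $1/5$ contains a ball of radius $c$ inside one component of the support. If it also meets the other component, its volume is at least $c|z|$. So for large $|z|$ every nearly optimal set meets just one component, and the proof of Proposition 2.1 applies to that component. Theorem 1.1(b) therefore holds, with $C_t$ the ball about $z$ of probability $t$ and
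$$B(t)=\max\{B_P(C_t),B_P(-C_t)\}.$$

EXAMPLE 3 (Ellipsoids without shape assumptions). Let $\mathbb A$ be the closed ellipsoids, a Donsker class, and $\lambda$ the volume. Let $P$ have any density that is bounded away from zero on bounded sets.

The ellipsoids with probability at least $a$ and volume at most $U(b)+2$ all lie in one bounded set. Indeed, they meet a fixed ball, and their shortest axes are bounded below because thin slabs have uniformly small probability. Enlarging a nearly optimal ellipsoid by a small volume $v$ thus adds probability at least $cv$. This gives $U(t+cv)\le U(t)+v$ on $[a,b]$, so $U$ is locally Lipschitz. By Theorem 1.3(b), $Q_n$ converges in $L^p[a,b]$ for every finite $p$. No symmetry, unimodality or continuity of the density is needed.

Uniform convergence can fail even for smooth densities. Take $d=1$ and $P=\frac14N(0,\sigma^2)+\frac34N(z,1)$, with $\sigma$ small and $z$ large. Then $U(1/2)\le2$. The intervals of length at most $3$ and probability at least $1/9$ fall into two families, one near $0$ and one near $z$, at $d_0$-distance at least $2/9$. Now $\mathbb K_{1/8}$ lies in the closure of the first family and $\mathbb K_{1/2}$ in that of the second. So $\mathbb K_t$ is discontinuous somewhere in $[1/8,1/2]$. Since $U'\ge1/\max f$ wherever $U'$ exists, the condition of Theorem 1.3(c) fails.

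## 3. Proofs of the theorems.

We use standard empirical process tools as found in van der Vaart and Wellner (1996), together with the following three facts.

FACT 3.1 [Talagrand (1996), Theorem 1.4]. Let $\mathcal F$ be a countable class of measurable functions bounded by $1$ in absolute value, not necessarily centered. Put $R=\sup_{\mathcal F}\sum_{i\le n}\varphi(X_i)$ and $V=E\sup_{\mathcal F}\sum_{i\le n}\varphi^2(X_i)$. Then, for a universal $K$ and all $z>0$,
$$\mathbb P(|R-ER|\ge z)\le K\exp\{-z^2/(K(V+z))\}.$$

FACT 3.2 [Sudakov; see Ledoux and Talagrand (1991), Section 3.3]. The maximum of $N$ centered jointly Gaussian variables at mutual $L^2$-distances at least $w$ has mean at least $cw(\log N)^{1/2}$. If a centered Gaussian process has bounded paths, uniformly continuous in its $L^2$-metric, then its packing numbers in that metric satisfy $w^2\log N(w)\to0$ as $w\downarrow0$.

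FACT 3.3 [Yurinskii; see Pollard (2002), Chapter 10]. Consider $n^{-1/2}$ times a sum of $n$ independent centered vectors in $\mathbb R^N$ with uniformly bounded coordinates. If $N^5/n\to0$, it can be coupled with a centered Gaussian vector of the same covariance so that their Euclidean distance tends to zero in probability.

Until Theorem 1.1 is proved, assume $(D_1)$–$(D_4)$. It is convenient to work on a logarithmic scale. Put
$$\ell=\gamma^{-1}\log\lambda,\qquad u=\gamma^{-1}\log U,\qquad u_n=\gamma^{-1}\log U_n,\qquad\kappa(t)=\nu(C_t),$$
with $\log0=-\infty$, so that $\ell(e^sA)=\ell(A)+s$. For real $x$ define
$$H(x)=\sup_{\ell(A)<x}P(A),\qquad H_n(x)=\max_{\ell(A)<x}P_n(A),\qquad m_n(x)=EH_n(x).$$
By (M), the maximum may be taken over $\mathbb D$. We have $|H_n-H|\le\Delta_n$, $|m_n-H|\le r_n$, and
$$u_n(t)<x\iff H_n(x)\ge t.\tag{3.1}$$

The signed measure $\nu$ has total mass zero. It is $\Gamma$-invariant, because linear maps commute with dilations. If $P(A)=0$, then $P(e^sA)$ is minimal at $s=0$, so $\nu(A)=0$. Hence $\nu\ll P$, and $\nu$ is bounded and uniformly $d_0$-continuous on the Borel sets.

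**LEMMA 3.1.** *For $t\in J$ we have $P(C_t)=t$, and $u(t)$ is the only solution of $H(x)=t$. The functions $u$ and $\kappa$ are continuous on $J$, the map $t\mapsto\Gamma C_t$ is continuous in the Hausdorff distance, and $\omega(\delta)\to0$ as $\delta\downarrow0$.*

PROOF. By $(D_1)$, $H(x+s)=\sup_{\ell(A)<x}\int_Af_s$. Hence
$$|H(x+s)-H(x)|\le\|f_s-f\|_1=O(|s|),\tag{3.2}$$
and $H$ is continuous. Since $H(u(t))\le t\le H(x)$ for $x>u(t)$, we get $H(u(t))=t$. It follows that $P(A_k)\to t$ along $t$-optimal sequences, so $P(C_t)=t$.

Let $x_0\le u(t)$ be the smallest solution of $H(x)=t$; it exists because $H$ also takes smaller values. Choose $A_k$ with $\ell(A_k)<x_0$ and $P(A_k)\to t$. This sequence is $t$-optimal, so $\nu(A_k)\to\kappa(t)$. By $(D_2)$,
$$H(x_0+s)\ge\limsup_kP(e^sA_k)\ge t+s\kappa(t)-o(s)>t$$
for small $s>0$. So the solution is unique, and $u$ is continuous.

Now let $t_k\to t\in J$. Choose $A_k$ so far along a $t_k$-optimal sequence that $P(A_k)\ge t_k-1/k$, $\lambda(A_k)\le U(t_k)+1/k$ and $d_0(A_k,\Gamma C_{t_k})\le1/k$. Then $(A_k)$ is $t$-optimal, so the distance between the orbits $\Gamma C_{t_k}$ and $\Gamma C_t$ tends to zero. As $\Gamma$ acts by $d_0$-isometries, this distance equals their Hausdorff distance. The continuity of $\kappa$ follows.

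If $\omega(0+)>0$, there would be levels $t_k\to t\in[a,b]$ and a $t$-optimal sequence with $d_0(A_k,\Gamma C_{t_k})$ bounded away from zero. This contradicts $(D_4)$ and the continuity of the orbits. □

The next lemma is the key step. It shows that the slope of $m_n$ converges however slowly its bias decays.

**LEMMA 3.2.** *For $n\ge2$ the function $m_n$ is differentiable, and $m_n'\to\kappa\circ H$ uniformly on compact subsets of $u(J)$.*

PROOF. Fix $x$ and let
$$N(y_1,\dots,y_k)=\max_{\ell(A)<x}\sum_{i\le k}1_A(y_i).$$
The vectors $e^{-s}X_i$ have density $f_s$, so by $(D_1)$
$$n\,m_n(x+s)=\int N(y_1,\dots,y_n)\prod_{i\le n}f_s(y_i)\,dy.$$
By $(D_2)$ the product is differentiable in $L^1$ at $s=0$. Since $N$ is bounded and symmetric,
$$m_n'(x)=E\int N(X_1,\dots,X_{n-1},y)\dot f(y)\,dy.$$
Adding a point increases $N$ by $0$ or $1$, and $\int\dot f=0$. Therefore
$$m_n'(x)=E\nu(W),\qquad W=\{y:N(X_1,\dots,X_{n-1},y)>N(X_1,\dots,X_{n-1})\}.\tag{3.3}$$

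Call $X_i$ pivotal if deleting it lowers $N(X_1,\dots,X_n)$. A pivotal point belongs to every maximizing set, so there are at most $nH_n(x)$ pivotal points. By exchangeability,
$$EP(W)=\mathbb P(X_n\text{ is pivotal})\le m_n(x)\le H(x)+r_n.$$
On the other hand, any maximizing set $\hat A$ for $X_1,\dots,X_{n-1}$ is contained in $W$ and satisfies $P(\hat A)\ge H(x)-2\Delta_{n-1}$. Hence
$$d_0(W,\hat A)\le P(W)-H(x)+2\Delta_{n-1}.$$
The right side is a nonnegative random variable with mean at most $r_n+2r_{n-1}$.

Now let $x=x_n\to u(t)$ with $t\in J$, and take $[a,b]\ni t$ in the definition of $\omega$. With probability tending to one,
$$d_0(\hat A,\Gamma C_t)\le\omega\big(|H(x_n)-t|+2\Delta_{n-1}\big).$$
Thus $d_0(W,\Gamma C_t)\to_{\mathbb P}0$, and (3.3) gives $m_n'(x_n)\to\kappa(t)$. Since $\kappa\circ H$ is continuous, the lemma follows. □

For $t\in[a,b]$, let $\mathcal N_t$ be a maximal $\eta_n$-separated subset of $\Gamma C_t$ with respect to $d_0$, and put
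$$Y_n(t)=\max_{C\in\mathcal N_t}\alpha_n(C).$$
On sets of equal probability the $L^2$-metric of $B_P$ is $d_0^{1/2}$. Since $\eta_n\to0$, the Donsker property in $(D_4)$ and Fact 3.2 give
$$L_n:=\sup_{a\le t\le b}\log|\mathcal N_t|=o(1/\eta_n),\qquad\sup_{a\le t\le b}|Y_n(t)-B_n(t)|\to_{\mathbb P}0.\tag{3.4}$$

**PROPOSITION 3.1.** *For every $\varepsilon>0$ there is a $c>0$ such that, for all large $n$, all $t\in[a,b]$ and all $x$ with $|H(x)-t|\le\delta_n/2$,*
$$\mathbb P\Big(\big|n^{1/2}\{H_n(x)-m_n(x)\}-\{Y_n(t)-EY_n(t)\}\big|>\varepsilon\Big)\le e^{-c/\eta_n}.$$

PROOF. For $C\in\mathcal N_t$ let
$$\mathbb A_C=\{A\in\mathbb A:\ \ell(A)<x,\ d_0(A,C)<2\eta_n\}.$$
Suppose $\ell(A)<x$ and $P(A)\ge H(x)-\delta_n/2$. Then $P(A)\ge t-\delta_n$ and $\lambda(A)\le U(t+\delta_n)$. Hence $d_0(A,\Gamma C_t)\le\omega(\delta_n)<\eta_n$, and $A$ lies in some $\mathbb A_C$.

The classes $\mathbb A_C$ are images of one another under $\Gamma$. So they are all nonempty, and the variables $Z_C=\max_{A\in\mathbb A_C}P_n(A)$ have a common mean $\mu$. Applying the preceding observation to a set that attains $H_n(x)$, we find
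$$H_n(x)=\max_{C\in\mathcal N_t}Z_C\quad\text{on the event }\{\Delta_n\le\delta_n/4\}.\tag{3.5}$$
By the bounded differences inequality, this event fails with probability at most $\exp(-2n^{1/2})$.

We apply Fact 3.1 to the functions $1_A-1_C$, $A\in\mathbb A_C\cap\mathbb D$. By (M), $R=n\{Z_C-P_n(C)\}$. To bound $V$, let $\epsilon_i$ be independent random signs and note that $1_{A\triangle C}=1_C+(1-2\cdot1_C)1_A$. The factor $1-2\cdot1_C(X_i)$ can be absorbed into $\epsilon_i$. Symmetrization and desymmetrization then give
$$E\sup_{A\in\mathbb A}|(P_n-P)(A\triangle C)|\le2n^{-1/2}+2E\sup_{A\in\mathbb A}\Big|\frac1n\sum_{i\le n}\epsilon_i1_A(X_i)\Big|\le4r_n+4n^{-1/2}\le\eta_n.$$
Thus $V\le3n\eta_n$. Put
$$\zeta=\max_{C\in\mathcal N_t}|n^{1/2}(Z_C-\mu)-\alpha_n(C)|.$$
Since $\eta_n\ge n^{-1/2}$, we obtain for all $z>0$
$$\mathbb P(\zeta>z)\le K\exp\Big\{L_n-\frac{z^2}{K\eta_n(3+z)}\Big\}.\tag{3.6}$$
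By (3.4) and integration, $E\zeta\to0$ uniformly in $t$ and $x$.

Finally, let $\xi=n^{1/2}(H_n(x)-\mu)-Y_n(t)$. We have $|\xi|\le\zeta$ on the event in (3.5), and $|\xi|\le2n^{1/2}$ always. So $E\xi\to0$ uniformly. The variable in the statement is $\xi-E\xi$, and the claim follows from (3.4)–(3.6). □

PROOF OF THEOREM 1.1. Lemma 3.2 and $m_n\to H$ give $H'=\kappa\circ H$ on $u(J)$. Hence $u'=1/\kappa$ and $U'=1/g$. By $(D_4)$ and the continuous mapping theorem, $B_n$ converges weakly to $B$ in $\ell^\infty[a,b]$. The limit is continuous by Lemma 3.1.

Hoeffding's lemma gives $0\le EY_n(t)\le(L_n/2)^{1/2}\le n^{1/8}$ for large $n$. Since $m_n$ is continuous, for large $n$ we can choose $v_n(t)$, $a\le t\le b$, with
$$m_n(v_n(t))=t+n^{-1/2}EY_n(t).$$
Then $|H(v_n(t))-t|\le r_n+n^{-3/8}$, so $v_n\to u$ uniformly.

Fix $y\in\mathbb R$ and put $x=v_n(t)+yn^{-1/2}$. By (3.2), Proposition 3.1 applies to $x$ for large $n$. By Lemma 3.2, uniformly in $t$,
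$$n^{1/2}(m_n(x)-t)=EY_n(t)+\kappa(t)y+o(1).$$
Let $\mathcal T_n\subset[a,b]$ be finite sets with $\eta_n\log|\mathcal T_n|\to0$. A union bound and (3.4) yield
$$\max_{t\in\mathcal T_n}\Big|n^{1/2}\big\{H_n(v_n(t)+yn^{-1/2})-t\big\}-\kappa(t)y-B_n(t)\Big|\to_{\mathbb P}0.\tag{3.7}$$

The function $\kappa$ is bounded away from zero on $[a,b]$, and $\sup_t|B_n(t)|=O_{\mathbb P}(1)$. Given $\varepsilon>0$, choose a finite grid of mesh $\varepsilon$ whose range contains all the numbers $-B_n(t)/\kappa(t)\pm2\varepsilon$ with probability at least $1-\varepsilon$. Apply (3.7) at each grid point and use (3.1). With probability at least $1-\varepsilon-o(1)$, this places $n^{1/2}(u_n(t)-v_n(t))$ within $2\varepsilon$ of $-B_n(t)/\kappa(t)$ for every $t\in\mathcal T_n$. Exponentiating, we get
$$\max_{t\in\mathcal T_n}\big|g(t)n^{1/2}\{U_n(t)-e^{\gamma v_n(t)}\}+B_n(t)\big|\to_{\mathbb P}0.\tag{3.8}$$

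Put $t^+=\min(\lceil nt\rceil/n,\,b)$ and $M_n(t)=\exp(\gamma v_n(t^+))$. Then $U_n(t)=U_n(t^+)$. Uniformly in $t$, we also have $g(t)/g(t^+)\to1$ and $B_n(t)-B_n(t^+)\to_{\mathbb P}0$. Part (a) follows from (3.8) with $\mathcal T_n=\{t_n^+\}$ for an arbitrary sequence $t_n$. Part (b) follows with $\mathcal T_n=\{t^+:a\le t\le b\}$, which has at most $n+1$ points.

If $\Gamma$ is trivial and $t_n\to t$, then by (a) $\beta_n^*(t_n)$ is asymptotically $N(0,t(1-t))$, so its medians tend to zero. Hence $n^{1/2}(\operatorname{med}U_n(t)-M_n(t))\to0$ uniformly on $[a,b]$. □

PROOF OF THEOREM 1.2. Describe $x\in\mathbb R^2$ by $y=|x|^2/2$ and by its angle $\theta\in[0,1)$, measured in full turns. Under $P$ these coordinates are independent, standard exponential and uniform. After division by $2\pi$, which is harmless, $\lambda$ is Lebesgue measure in $(y,\theta)$.

Write $D(s)=\{y\le s\}$ and $S(w)=\{\theta\ge1-w\}$. Choose integers $n_j$ with $n_1$ large and $n_{j+1}\ge e^{n_j}$. In both parts $\mathbb A$ will consist of the discs $D(s)$, $s>0$, and of blocks $\mathbb A_j$, $j\ge1$. Proposition 2.1 then gives $(D_4)$ and $\omega(\delta)=O(\delta^{1/2})$, and its proof gives
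$$P(A)\le1-e^{-\lambda(A)}\quad\text{for all }A\in\mathbb A.\tag{3.9}$$
Condition (M) will hold by outer approximation with rational parameters.

(a) *The class.* Fix $j$ and write
$$n=n_j,\qquad\varepsilon=\varepsilon_j=1/\log n,\qquad N=\lfloor n^{1/16}\rfloor,\qquad p_k=\tfrac12+kN^{-2},\quad1\le k\le N.$$
On $[0,1/2)$ let $\chi_k(\theta)$ be the $k$th Rademacher function of $2\theta$. Let $\chi_k$ equal $1$ and $-1$ on the two halves of $[1/2,p_k)$, and $0$ elsewhere. Put
$$A_k(s)=\{y\le s(1+\varepsilon\chi_k(\theta))\},\qquad S_k=S\big(\varepsilon^2(p_k-p_k^2/2)\big).$$
Then $\lambda(A_k(s))=s$. The block $\mathbb A_j$ consists of the sets $A_k(s)\cup(S_k\cap F)$, where $k\le N$, $s>0$ and $F$ is a union of $n$ arbitrary closed discs. Clearly $(D_1)$ holds.

*The rate.* Given a sample size $m$, let $j$ be the least index with $m<n_j^4$.

The block $\mathbb A_i$ has Vapnik–Chervonenkis dimension $O(n_i\log n_i)$, so it contributes at most $Kn_im^{-1/2}$ to $r_m$. The blocks with $i<j$ therefore contribute $O(m^{-1/4})$ in total.

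Each set in a block with $i>j$ lies between $D((1-w)s)$ and $D((1+w)s)\cup S(w)$ for some $s$, where $w=\varepsilon_{j+1}\le m^{-1/4}$. So these blocks also contribute $O(m^{-1/4})$.

In $\mathbb A_j$ the sectors contribute $O(\varepsilon_j^2)$. The sets $A_k(s)$ contribute $O(\varepsilon_j+m^{-1/2})$, by comparison with discs. They also contribute $O((\varepsilon_jm)^{-1/2})$, by the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality applied to each of the $N$ chains. The smaller of these two bounds is $O(m^{-1/3})$.

Since $\varepsilon_j<4/\log m$, we get $r_m=O((\log m)^{-2})$ and $\eta_m\log m=O(1)$.

*The quantiles at sample size $n=n_j$.* Let $\bar A_k(s)=A_k(s)\cup S_k$ and $\psi(s)=1-\varepsilon^{-2}(\cosh\varepsilon s-1)$. Direct integration gives
$$\Phi_k(s):=P(\bar A_k(s))=1-e^{-s}+\tfrac12\varepsilon^2e^{-s}\big\{\psi(s)^2-(p_k-\psi(s))^2\big\}.$$
Define $s_k>0$ by $\psi(s_k)=p_k$, and put $t_k=\Phi_k(s_k)$. Uniformly in $k$, as $j\to\infty$, we have $s_k=1+O(\varepsilon^2)$ and $t_k\to1-e^{-1}\in(a,b)$. Also $\Phi_l'(s)=e^{-1}+O(\varepsilon^2)$ for $s=1+O(\varepsilon^2)$, uniformly in $l$, and
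$$1-e^{-s_k}\le t_k-c\varepsilon^2,\qquad\Phi_l(s_k)\le t_k-c\varepsilon^2n^{-1/4}\quad(l\ne k).$$
Outside $\mathbb A_j$ we have seen that $\sup|P_n-P|=O_{\mathbb P}(n^{-1/4})$. By the DKW inequality,
$$\sup_{l,s}|\alpha_n(\bar A_l(s))|=O_{\mathbb P}((\log n)^{1/2}).$$

Together with (3.9), these bounds show that the following holds for all $k$ at once, with probability tending to one. Among the sets with $\lambda\le s_k+n^{-1/3}$, only those of $\mathbb A_j$ with index $k$ can reach empirical mass $t_k$. Moreover,
$$P_n(\bar A_k(s_k-n^{-1/3}/2))<t_k\le P_n(\bar A_k(s_k+n^{-1/3}/2)).$$
Since $n$ arbitrarily small discs cover the sample, on this event
$$U_n(t_k)=\inf\{s:P_n(\bar A_k(s))\ge t_k\}.$$
By Bernstein's inequality on a grid of mesh $1/n$ and by monotonicity, the oscillation of $\alpha_n(\bar A_k(s))$ over $|s-s_k|\le n^{-1/3}$ is $o_{\mathbb P}(1)$, uniformly in $k$. Hence, with $\xi_k=\alpha_n(\bar A_k(s_k))$,
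$$\max_{k\le N}\big|e^{-1}n^{1/2}(U_n(t_k)-s_k)+\xi_k\big|\to_{\mathbb P}0.\tag{3.10}$$

*The contradiction.* For $k\ne l$ the functions $\chi_k$ and $\chi_l$ have opposite signs on a set of measure at least $1/4$. It follows that
$$c\varepsilon\le\operatorname{Var}(\xi_k-\xi_l)\le K\varepsilon.$$
Suppose that $\beta_n^*$ converges weakly to a continuous process. The $t_k$ cluster at one point, so (3.10) gives $\max_k|\xi_k-\xi_1-c_k|\to_{\mathbb P}0$ for some nonrandom $c_k$ depending on $j$. The upper variance bound forces $\max_k|c_k|\to0$. Thus $\max_k(\xi_k-\xi_1)\to_{\mathbb P}0$.

By Fact 3.3 the same holds for a centered Gaussian vector with the same covariance. But the Gaussian maximum has variance $O(\varepsilon)$, and by Fact 3.2 its mean is at least $c(\varepsilon\log N)^{1/2}$, which is bounded away from zero. This is a contradiction.

(b) Put $h_j=n_j^{-1/3}$. Let $\mathbb A_j$ consist of the sets $D(kh_j)\cup(S(10h_j)\cap F)$, where $k$ is a positive integer and $F$ is a union of $n_j$ closed discs. With $m$ and $j$ related as above, the blocks with $i<j$ contribute $O(m^{-1/4})$ to $r_m$, and the others contribute $O(h_j+m^{-1/2})$. So $r_m=O(m^{-1/12})$ and (1.3) holds.

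Now let $n=n_j$ and $h=h_j$. Outside $\mathbb A_j$,
$$\sup|P_n-P|=O_{\mathbb P}(n_{j-1}n^{-1/2}+h_{j+1})=o_{\mathbb P}(h).$$
By (3.9), with probability tending to one, no set outside $\mathbb A_j$ with $\lambda\le\log2-h$ has empirical mass at least $1/2$. On the other hand, if $\log2-3h\le kh\le\log2-2h$, then
$$P(D(kh)\cup S(10h))\ge1-\tfrac12e^{-7h}\ge\tfrac12+3h.$$
So, with probability tending to one, $U_n(1/2)$ equals the infimum over $\mathbb A_j$ alone, which is a multiple of $h$. Since $n^{1/2}h\to\infty$, no continuous limit distribution is possible. □

PROOF OF THEOREM 1.3. Write $\varepsilon_n=n^{-1/2}$. A diagonal argument shows that, if $U$ is continuous at $t$, then
$$t_k\to t,\quad A_k\in\mathbb K_{t_k},\quad d_0(A_k,A)\to0\quad\Longrightarrow\quad A\in\mathbb K_t.\tag{3.11}$$
If $U'(t)>0$, every $A\in\mathbb K_t$ has probability exactly $t$, since $P(A)>t$ would make $U$ constant immediately to the right of $t$. We need two more lemmas.

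**LEMMA 3.3.** *Fix an outcome for which (1.5) holds and $B_P$ is uniformly continuous. Let $\eta>0$, $L>\sup|B_P|$ and $0<a<b<1$. For all large $n$ and all $s\in[a,b]$,*
$$U(s-L\varepsilon_n)\le U_n(s)\le U(s+L\varepsilon_n),\tag{3.12}$$
$$U_n\big(s+\varepsilon_n(B(s)-\eta)\big)\le U(s).\tag{3.13}$$
*If $U$ is continuous at $t$ and $t_n\to t$, then for all large $n$*
$$U_n(t_n)\ge U\big(t_n-\varepsilon_n(B(t)+\eta)\big).\tag{3.14}$$

PROOF. Inequality (3.12) holds because eventually $\Delta_n\le L\varepsilon_n$.

For (3.13), take $n$ so large that $\sup|\alpha_n-B_P|<\eta$. Take an $s$-optimal sequence $A_k$ converging to a maximizer of $B_P$ on $\mathbb K_s$. Then $\liminf_kP_n(A_k)>s+\varepsilon_n(B(s)-\eta)$, while $\limsup_k\lambda(A_k)\le U(s)$.

Suppose (3.14) fails along a subsequence. Then there are sets $A_n$ with $P_n(A_n)\ge t_n$ and $\lambda(A_n)<U(t_n-\varepsilon_n(B(t)+\eta))$. The second inequality forces $P(A_n)<t_n-\varepsilon_n(B(t)+\eta)$, so $\alpha_n(A_n)>B(t)+\eta$. The sequence $A_n$ is $t$-optimal. By compactness it has a limit point $A\in\mathbb K_t$, and then $B_P(A)\ge B(t)+\eta$, which is impossible. □

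**LEMMA 3.4.** *Let $\mathbb K$ be a nonempty compact family in the closure of $\mathbb A$, and let $A$ belong to that closure. Suppose that $A$ and all members of $\mathbb K$ have probability $t\in(0,1)$. If $q'\ge q>0$ and $q'B_P(A)\le q\max_{\mathbb K}B_P$ almost surely, then $q'=q$ and $A\in\mathbb K$.*

PROOF. Gaussian regression gives, for $C\in\mathbb K$,
$$B_P(C)=\Big(1-\frac{d_0(A,C)}{2t(1-t)}\Big)B_P(A)+\tilde B(C),$$
where $\tilde B$ is a bounded process independent of $B_P(A)$. Since the law of $B_P(A)$ is unbounded above, the hypothesis forces
$$q'\le q\Big(1-\frac{d_0(A,\mathbb K)}{2t(1-t)}\Big).\qquad\square$$

*Part* (a). By (3.11) and compactness, each function $t\mapsto d_0(D,\mathbb K_t)$, $D\in\mathbb D$, is lower semicontinuous at every continuity point of $U$. Hence it is Borel. Let $G$ be the set of points at which $U$ has a finite derivative and which are Lebesgue points of all these functions. Then $G$ has measure one.

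Fix $t\in G$, $\eta>0$ and an outcome as in Lemma 3.3. Given $\delta>0$, choose $D\in\mathbb D$ at distance less than $\delta$ from a maximizer of $B_P$ on $\mathbb K_t$. The set $\{s:d_0(D,\mathbb K_s)<\delta\}$ has density one at $t$. Taking $\delta$ small and using the uniform continuity of $B_P$, we see that $\{s:B(s)>B(t)-\eta\}$ also has density one at $t$. For large $n$ it therefore contains a point $s_n$ with
$$t-\varepsilon_n(B(t)-2\eta)\le s_n\le t-\varepsilon_n(B(t)-3\eta).$$
Then $t\le s_n+\varepsilon_n(B(s_n)-\eta)$, so (3.13) gives
$$U_n(t)\le U(s_n)\le U\big(t-\varepsilon_n(B(t)-3\eta)\big).$$
Combine this with (3.14), use the differentiability of $U$ at $t$, and let $\eta\downarrow0$. This proves (1.6).

*Sufficiency in* (b). By (3.12),
$$|Q_n(t)|\le\varepsilon_n^{-1}\int_{t-L\varepsilon_n}^{t+L\varepsilon_n}U'(s)\,ds.$$
The right side converges to $2LU'$ in $L^p[a,b]$. So the functions $|Q_n|^p$ are uniformly integrable, and (a) gives convergence in $L^p[a,b]$.

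*Sufficiency in* (c). Let $t_n\to t$. If $U'(t)=0$, then $Q_n(t_n)\to0$ by (3.12). Otherwise $B$ is continuous at $t$. Then (3.13) with $s=t_n-\varepsilon_n(B(t)-2\eta)$, together with (3.14), gives $Q_n(t_n)\to-U'(t)B(t)$. Since $U'B$ is continuous, the convergence is uniform on compact sets.

*Necessity in* (b). Put $q_n(t)=\varepsilon_n^{-1}\{U(t)-U(t-\varepsilon_n)\}$. Choose $A_k$ with $P(A_k)\ge t-\varepsilon_n$ and $\lambda(A_k)\to U(t-\varepsilon_n)$. By the Berry–Esseen theorem there is a $c_0>0$ such that $\mathbb P(P_n(A_k)\ge t)\ge3c_0$ for all large $n$, all $t\in[a,b]$ and all $k$. With probability at least $3c_0$ infinitely many of these events occur, and then $U_n(t)\le U(t-\varepsilon_n)$. By (3.12), $U_n$ is finite on $[a,b]$ with probability tending to one. So for large $n$
$$\mathbb P\big(|Q_n(t)|\ge q_n(t)\big)\ge2c_0,\qquad a\le t\le b.\tag{3.15}$$

Suppose $Q_n$ converges in distribution in $L^p[a,b]$. Choose a compact set $\mathcal C\subset L^p[a,b]$ with $\mathbb P(Q_n\in\mathcal C)\ge1-c_0$ for all $n$. By (3.15),
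$$c_0\,q_n(t)\le E\big[|Q_n(t)|\,1\{Q_n\in\mathcal C\}\big].$$
Hence the $q_n$ are bounded in $L^p[a,b]$ and uniformly integrable. A subsequence converges weakly in $L^1$ to an element of $L^p$. But $q_n$ converges to the measure $dU$ in the sense of distributions on $(a,b)$. So $dU$ has a density in $L^p$ there.

*Necessity in* (c). By (3.15) and tightness, the $q_n$ are uniformly bounded on each $[a,b]$. So $U$ is locally Lipschitz.

We first show that the weak limit $Z$ of $Q_n$ in $\ell^\infty[a,b]$ is continuous. Each $Q_n$ has one-sided limits everywhere, and such functions form a closed subspace. Being tight, $Z$ is carried by a separable subset of this subspace. Its discontinuities are therefore confined to a fixed countable set. For a fixed $t$, the functions continuous at $t$ also form a closed set. It contains $Q_n$ whenever $nt$ is not an integer, hence for infinitely many $n$. By the portmanteau theorem $Z$ is almost surely continuous at $t$. Thus $Z$ has continuous paths.

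It follows that $Q_n$ is asymptotically equicontinuous in probability. In view of (a), on the space of (1.5) it converges uniformly on $[a,b]$ in probability, and almost surely along a subsequence. The limit, again denoted by $Z$, is continuous and equals $-U'B$ on $G\cap[a,b]$.

Fix $t\in(a,b)$. The nonempty compact subsets of the closure of $\mathbb A$ form a compact space in the Hausdorff metric. So every sequence $t_k\in G$ tending to $t$ has a subsequence along which $(U'(t_k),\mathbb K_{t_k})$ converges to some pair $(q,\mathbb K)$. For any such pair,
$$Z(t)=-q\max_{\mathbb K}B_P\quad\text{a.s.}$$
If $q>0$, all members of $\mathbb K$ have probability $t$, and $Z(t)$ is not almost surely zero. Hence either $q=0$ for all such pairs, or $q>0$ for all of them. In the second case the pairs coincide, by Lemma 3.4.

Therefore the restriction of $U'$ to $G$ has a continuous extension to $(a,b)$. Since $U$ is Lipschitz there, it is continuously differentiable. Likewise, on the open set $\{U'>0\}$, the restriction of $\mathbb K_t$ to $G$ has a continuous extension $\mathbb K_t^*$, and $\mathbb K_t^*\subset\mathbb K_t$ by (3.11).

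It remains to prove the reverse inclusion when $U'(t)>0$. With $t_n=t+\varepsilon_n(B(t)-\eta)$, inequality (3.13) gives
$$Q_n(t_n)\le\varepsilon_n^{-1}\{U(t)-U(t_n)\}.$$
Let $n\to\infty$ along the subsequence, and then let $\eta\downarrow0$. We obtain $Z(t)\le-U'(t)B(t)$, that is,
$$\max_{\mathbb K_t}B_P\le\max_{\mathbb K_t^*}B_P\quad\text{a.s.}$$
Lemma 3.4 now gives $\mathbb K_t\subset\mathbb K_t^*$. As $[a,b]$ was arbitrary, the proof is complete. □
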